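\documentclass[12pt]{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
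\newcommand{\hS}{\widehat{\bSigma}}
\newcommand{\hG}{\widehat{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Distance-Penalized Likelihood Is Universally Bayes Optimal for Patternless Sparse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a sparse Gaussian covariance matrix can be estimated when its zeros follow no pattern. There are $p$ variables, on the order of $d$ nonzero entries per row, and $n\asymp d\ln(p/d)$ observations, so that $n\ll p$. Call a distribution on well-conditioned covariance matrices patternless if its sparsity graph has nearly maximal entropy. The values of the nonzero entries may depend on the graph and on each other in any way. We prove that a global minimizer of the distance-penalized likelihood of Xu and Lange, taken under eigenvalue bounds, is asymptotically Bayes optimal for all such distributions at once. Given an arbitrarily small fraction of extra observations, it matches the Kullback--Leibler risk, the Frobenius risk and the discoveries of any procedure that knows the distribution. The penalty constant must lie in the window $p/n\ll\rho\ll p/d$, and the conclusion fails on both sides of it. In particular, it fails for the exactly sparse estimator. As applications, we obtain a sharp all-or-nothing threshold for random sign matrices and show that likelihood can beat entrywise thresholding by an arbitrarily large factor in sample size.
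\end{abstract}

\section{Introduction}

A sparse covariance matrix can be estimated by inspecting the sample covariances one at a time and discarding the small ones \citep{bickel2008,karoui2008}. This is cheap, and it attains minimax rates under many loss functions \citep{cai2012,rigollet2012}. The alternative is to maximize a penalized Gaussian likelihood \citep{lam2009,bien2011}. That problem is not convex, and when the dimension $p$ exceeds the sample size $n$ the likelihood is not even bounded. One would like to know what the extra effort buys, and whether some third method would buy more. Rates of convergence cannot say, because thresholding already attains them.

\cite{xu2021} make an empirical case for likelihood under what they call patternless sparsity. They penalize the squared distance to the set of sparse matrices, with a constant $\rho$ that is driven upward to approximate a hard constraint. In their simulations the estimator has smaller entropy loss than thresholding, and it misses far fewer nonzero entries than hard thresholding does. Their theory concerns stationarity of the algorithm for nonsingular sample covariance matrices, and they ask how large the resting value of $\rho$ should be. Statistical theory for the likelihood has mostly required $n>p$. This is true of the local minimizers of \cite{lam2009} and of the concavity results of \cite{zwiernik2017}. Later work on non-convex penalties addresses oracle rates \citep{wei2023} and global search \citep{das2026}.

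Exact limits on risk are known in other sparse problems. Examples include regression \citep{reeves2019,luneau2020}, rank-one matrices \citep{barbier2020}, and graphs hidden in independent noise \citep{lee2025,hou2026}. These analyses start from a specified law for the values of the signal. The covariance problem differs in two ways. Its signal has full rank without rotational invariance, a setting in which exact answers have been elusive \citep{barbier2024}. Its entries also interact through $\bSigma^{-1}$, so that finding some of them changes how visible the others are.

This paper shows that, under patternless sparsity, distance-penalized likelihood cannot be improved to first order. We define patternlessness by an entropy condition on the locations of the nonzero entries. An adversary may then fill in their values, subject only to eigenvalue bounds. Theorem~\ref{thm:main} states that a single estimator, with $\rho$ and the price per entry set from $n$ and $p$, does as well as every procedure that knows the adversary's strategy and uses $\beta n$ observations, where $\beta<1$ can be as close to one as desired. Theorem~\ref{thm:info} identifies the estimator with the solution of a noise-free approximation problem, whose value is the mutual information between the matrix and the data. We know of no earlier result giving exact Bayes risks for sparse covariance estimation with $p\gg n$, even for one nontrivial prior.

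The finite penalty is essential. Theorem~\ref{thm:window} shows that a small $\rho$ makes the estimator collapse, while a large $\rho$ brings sparsity into conflict with positive definiteness. In our setting this answers the question of Xu and Lange: the distance penalty is statistically better than the constraint it was designed to approximate. Section~\ref{sec:examples} works out two examples. All results concern global minimizers, and we make no claim that these can be computed in polynomial time.

\section{Background and patternless formulation}

Given $\bSigma$, let $\bX_1,\bX_2,\ldots$ be independent $N_p(\mathbf 0,\bSigma)$ vectors. Write $\bX_{1:j}$ for the first $j$ of them and $\bS=n^{-1}\sum_{i\le n}\bX_i\bX_i^T$. Throughout, $p\to\infty$ and
\begin{equation}\label{eq:regime}
1\le d=o(p),\qquad L=\ln(p/d),\qquad n\asymp dL .
\end{equation}
It follows that $L\to\infty$, $n/p\to0$ and $\ln(p/n)\sim L$. With $d$ nonzero entries per row, \eqref{eq:regime} is the critical sample size at which the squared error per variable is of constant order. We write $a\ll b$ for $a/b\to0$.

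The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_\op$. Fix $\kappa>1$, and let $\cB$ be the set of symmetric matrices with eigenvalues in $[\kappa^{-1},\kappa]$. For a set $F$ of unordered pairs of distinct indices, $\bTheta_F$ is the matrix that keeps the diagonal of $\bTheta$ and the entries in $F$, and is zero elsewhere. Besides squared Frobenius error, we use the loss
\[
D(\bSigma,\bTheta)=\tr(\bTheta^{-1}\bSigma)-\ln\det(\bTheta^{-1}\bSigma)-p ,
\]
which is twice the Kullback--Leibler divergence of $N(\mathbf 0,\bSigma)$ relative to $N(\mathbf 0,\bTheta)$. Shannon entropy, differential entropy and mutual information are denoted by $\Ent$, $\ent$ and $\Inf$.

Now let $\bSigma$ be random, and let $G$ be the set of pairs at which it is nonzero. Every random set of pairs satisfies $\Ent(G)\le L\,\E|G|+pd/2$ (Lemma~\ref{lem:entropy}). We call a sequence of laws for $\bSigma$ \emph{patternless} if $\bSigma\in\cB$ almost surely and, for some constant $C_0$,
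\begin{equation}\label{eq:patternless}
\E|G|\le C_0\,pd,\qquad \Ent(G)\ge L\,\E|G|-C_0\,pd .
\end{equation}
Thus knowing the law saves only a bounded number of bits per edge in locating the edges.

Condition \eqref{eq:patternless} holds for Erd\H{o}s--R\'enyi graphs with edge probability $d/p$. It holds whenever edges are independent given some latent variables and have probabilities $O(d/p)$, as in sparse block models. It survives the deletion of any edges, by Lemma~\ref{lem:entropy}(b). It also survives the addition of any $O(pd/L)$ edges, since the original graph can be recovered from the enlarged one with one bit per edge. The values and signs of the entries, including the variances, are restricted only by $\bSigma\in\cB$. Some condition on $G$ is necessary, because a procedure that is told the graph has an obvious advantage.

Let $f(\bTheta)=\ln\det\bTheta+\tr(\bTheta^{-1}\bS)$. The estimator $(\hS,\hG)$ minimizes
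\begin{equation}\label{eq:Q}
Q(\bTheta,F)=f(\bTheta)+\frac\rho2\|\bTheta-\bTheta_F\|^2+\lambda|F|
\end{equation}
over $\bTheta\in\cB$ and all sets $F$. Minimizing the middle term over $|F|=k$ gives $\frac\rho2\dist(\bTheta,\mathcal C_k)^2$, where $\mathcal C_k$ consists of the symmetric matrices with at most $k$ nonzero entries above the diagonal. Hence \eqref{eq:Q} is the objective of \cite{xu2021}, with eigenvalue bounds to ensure that a minimum exists and with $k$ chosen by an information criterion. We allow $(\hS,\hG)$ to be any measurable function of $\bS$ that attains the minimum up to a deterministic error $o(p)$. For a fixed $\gamma\in(0,1)$, the tuning is
\begin{equation}\label{eq:tuning}
\lambda=\frac{2\ln(p/n)}{\gamma n},\qquad \frac pn\ll\rho\ll\frac pd .
\end{equation}
The choice $\rho=(p/n)\sqrt{\ln(p/n)}$ always qualifies, so $d$ need not be known. The form of $\lambda$ is familiar from the sparse normal means problem \citep{abramovich2006}.

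\section{Two-part descriptions}\label{sec:codes}

The analysis rests on the minimum description length principle. One can describe a sample by first describing a matrix $\bTheta$ and then encoding the sample as if $\bTheta$ were its covariance. Call a random pair $(\bTheta,F)$, jointly distributed with $\bSigma$, a \emph{sparse summary} if
\[
\bTheta\in\cB,\qquad \E|F|=O(pd),\qquad \E\|\bTheta-\bTheta_F\|^2=o(p).
\]
Naming an edge takes about $L$ nats. For $m$ observations, the excess length of the description is therefore about
\[
\cK_m(\bTheta,F)=L\,\E|F|+\frac m2\,\E D(\bSigma,\bTheta).
\]
The smallest excess length achievable by any code is $\Inf_m=\Inf(\bSigma;\bX_{1:m})$. The first proposition is a version of the resolvability bound of \cite{barron1991}, with an added term that charges for inaccurate entries.

\begin{proposition}\label{prop:code}
Let $m\asymp n$. There is $c>0$, depending only on $\kappa$, such that every sparse summary satisfies
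\[
\Inf_m+c\,m\,\E\|\bTheta-\bSigma_F\|^2\le\cK_m(\bTheta,F)+o(pn).
\]
\end{proposition}

Such bounds are usually tight only up to constant factors. The central step of this paper is an exact converse.

\begin{proposition}\label{prop:converse}
Let $m\asymp n$ and let the law of $\bSigma$ be patternless. There is a sparse summary with $F\subset G$ and $\E\|\bTheta-\bSigma_F\|^2=o(p)$ such that
\[
\cK_m(\bTheta,F)\le\Inf_m+o(pn).
\]
\end{proposition}

The reason is a separation of scales. Finding an edge among all pairs takes on the order of $dL$ observations, but checking a suspected edge takes only on the order of $d$. At most sample sizes, an edge is therefore either known or very unlikely a posteriori, and the posterior mean is close to $\bSigma_F$ for some $F\subset G$. This set is nearly a function of $\bSigma$ and nearly a function of the data. Its whole entropy $L\,\E|F|$ is thus part of the mutual information. A concavity argument shows that the rest of the information pays for the second term of $\cK_m$. Complete proofs are in the Appendix.

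\section{Optimality of the distance-penalized estimator}

\subsection{Risk and edge selection}

In the following theorem, the competing procedures may depend on the law of $\bSigma$.

\begin{theorem}\label{thm:main}
Fix $0<\beta<\gamma<1$, and assume \eqref{eq:regime} and \eqref{eq:tuning}. The following hold under every patternless law.
\begin{itemize}
\item[(i)] For every estimator $\widetilde\bSigma$ based on $\lfloor\beta n\rfloor$ observations,
\[
\E\|\hS-\bSigma\|^2\le\E\|\widetilde\bSigma-\bSigma\|^2+o(p),\qquad
\E D(\bSigma,\hS)\le\E D(\bSigma,\widetilde\bSigma)+o(p),
\]
where $D$ is infinite if $\widetilde\bSigma$ is not positive definite.
\item[(ii)] The selected entries are estimated without shrinkage, and few are false:
\[
\E\|\hS-\bSigma_{\hG}\|^2=o(p),\qquad \E|\hG\setminus G|=o(pd).
\]
\item[(iii)] For every list of pairs $A$ computed from $\bX_{1:\lfloor\beta n\rfloor}$ with $\E|A|=O(pd)$,
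\[
\E\sum_{e\in A\setminus\hG}\Sigma_e^2=o(p).
\]
\end{itemize}
\end{theorem}

Part (iii) compares the discoveries themselves. For each $\epsilon>0$, all but $o(pd)$ of the entries larger than $\epsilon/\sqrt d$ that a competitor finds are also found by $\hG$. This is so even if the competitor is allowed $O(pd)$ false positives. Since the theorem holds along every sequence of laws, its error terms are uniform over laws with given $\kappa$ and $C_0$.

The next result describes what the estimator selects. Replacing $\bS$ by $\bSigma$ in \eqref{eq:Q} gives, up to an additive constant, the noise-free criterion
\[
Q^\circ(\bTheta,F)=D(\bSigma,\bTheta)+\frac\rho2\|\bTheta-\bTheta_F\|^2+\lambda|F| .
\]

\begin{theorem}\label{thm:info}
Under the assumptions of Theorem~\ref{thm:main}, with $m=\lfloor\gamma n\rfloor$,
\[
\E\,Q^\circ(\hS,\hG)=\E\min_{\bTheta\in\cB,\,F}Q^\circ(\bTheta,F)+o(p)=\frac2m\,\Inf(\bSigma;\bX_{1:m})+o(p).
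\]
\end{theorem}

Although $\bS$ has rank $n\ll p$, the estimator solves to first order the problem that it would face if $\bS$ were equal to $\bSigma$.

\subsection{Positive definiteness and the resting value of $\rho$}

Proposition~\ref{prop:converse} does not suffice for these theorems. Its summary lies within squared distance $o(p)$ of a sparse matrix, whereas the penalty tolerates only $o(p/\rho)$. Nor can one substitute $\bSigma_F$, because deleting the undetectable entries of $\bSigma$ may destroy positive definiteness. The next result shows that a very small dense correction is always enough.

\begin{proposition}\label{prop:repair}
Let $m\asymp n$, let the law of $\bSigma$ be patternless, and let $1\ll K\ll p/d$. There is a sparse summary with $\cK_m(\bTheta,F)\le\Inf_m+o(pn)$ and
\[
\|\bTheta-\bTheta_F\|^2\le\kappa^2Kd\quad\text{almost surely}.
\]
\end{proposition}

Restoring positive definiteness thus takes a perturbation of squared norm about $d$. Overfitting the range of $\bS$ takes one of squared norm about $n\asymp dL$. The window in \eqref{eq:tuning} makes the first affordable and the second prohibitive. Both restrictions are needed.

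\begin{theorem}\label{thm:window}
Assume \eqref{eq:regime}, and take $\lambda$ as in \eqref{eq:tuning}.
\begin{itemize}
\item[(i)] If $\rho\ll p/n$, then $\|\hS-\kappa^{-1}\bI\|^2=o(p)$ whatever the data.
\item[(ii)] Let $d\gg\ln p$, $\kappa\ge2$ and $n\sim\alpha dL$, where $\alpha$ is a sufficiently large constant. There is $c_1>0$ with the following property. For every $\epsilon>0$ there is a patternless law under which, for large $p$, hard thresholding of $\lfloor n/2\rfloor$ observations has squared Frobenius risk at most $\epsilon p$, while $\E\|\hS-\bSigma\|^2\ge c_1p$ if $\rho\gg p/d$. This includes the hard constraint $\rho=\infty$.
\end{itemize}
\end{theorem}

\section{Two examples}\label{sec:examples}

In this section $d\gg\ln p$ and $n\sim\alpha dL$. Let $\bW$ be symmetric with zero diagonal and independent entries above the diagonal. Each entry equals $\pm\theta/\sqrt d$ with probability $d/(2p)$ for either sign, and is zero otherwise. We take $\bSigma=\bA+\bW$, where $\bA$ is either $\bI$ or a correlation matrix with diagonal blocks of size two. For a fixed $b>2\theta$, we replace $\bW$ by zero if $\|\bW\|_\op>b$. By \eqref{eq:bvh} below, this event has probability smaller than any power of $1/p$. The graph of $\bSigma$ satisfies \eqref{eq:patternless}.

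Call an estimator \emph{entrywise} if its $(i,j)$ entry depends only on the observations of variables $i$ and $j$. Thresholding sample covariances or correlations at any fixed level is an example.

\begin{proposition}\label{prop:entrywise}
If $\alpha<2/\theta^2$, every entrywise estimator has squared Frobenius risk at least $(\theta^2-o(1))p$, which is the risk of ignoring $\bW$ altogether.
\end{proposition}

\subsection{Random signs}

Take $\bA=\bI$, $2\theta<b<1$ and $\kappa\ge1/(1-b)$. With $\mathrm{Cat}_k$ denoting the Catalan numbers, define
\[
J(v)=\sum_{k\ge1}\frac{\mathrm{Cat}_k}{2k}\,v^k=\frac v2+\frac{v^2}2+\cdots,\qquad 0\le v\le\frac14 .
\]

\begin{theorem}\label{thm:aon}
If $\alpha J(\theta^2)<1$, every estimator has squared Frobenius risk at least $(\theta^2-o(1))p$. If $\gamma\alpha J(\theta^2)>1$ and \eqref{eq:tuning} holds, then $\E\|\hS-\bSigma\|^2=o(p)$ and $\E|\hG\triangle G|=o(pd)$.
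\end{theorem}

Since $\gamma$ may be close to one, there is an all-or-nothing transition at $n=d\ln(p/d)/J(\theta^2)$. It occurs strictly before any entrywise rule becomes useful. As $\theta\uparrow1/2$, the critical value of $\alpha$ tends to $1/(\ln2-1/2)\approx5.18$, while $2/\theta^2$ tends to $8$. Between the two values, likelihood recovers almost the whole graph and thresholding does no better than the identity matrix.

\subsection{Strongly correlated pairs}

Now let $p$ be even and $\theta<1/4$. Let each block of $\bA$ have off-diagonal entry $1-4\theta$, and take $b=3\theta$ and $\kappa=1/\theta$.

\begin{proposition}\label{prop:pairs}
There is an absolute constant $\alpha_0$ such that, for every $\theta\in(0,1/4)$ and $\alpha\ge\alpha_0$, the tuning \eqref{eq:tuning} with $\gamma=3/4$ gives $\E\|\hS-\bSigma\|^2=o(p)$.
\end{proposition}

Entrywise rules need $\alpha\ge2\kappa^2$ here, by Proposition~\ref{prop:entrywise}. The saving in sample size is therefore unbounded as the conditioning worsens. The estimator is not told which variables are paired.

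\section{Discussion}

Under patternless sparsity, knowing how the covariance matrix was generated is worth only a vanishing fraction of the sample. Distance-penalized likelihood does as well without that knowledge. The results also suggest that the penalty constant should be raised to about $(p/n)\sqrt{\ln(p/n)}$ and then held there.

The theory has limits. The errors are additive $o(p)$ terms that may vanish slowly, so they say little when $n\gg dL$ and the risk is itself $o(p)$. The observations are Gaussian, and some valid bound $\kappa$ must be supplied. The boundary cases $\rho\asymp p/n$ and $\rho\asymp p/d$ are not treated. Optimality is proved for two losses whose Bayes rule is the posterior mean. It is not claimed for the reversed loss $D(\hS,\bSigma)$ reported by \cite{xu2021}.

The main open question is computational. The range $1/J(\theta^2)<\alpha<2/\theta^2$ of the random sign model is a natural test case. There the global minimizer is nearly exact, yet sample covariances taken one at a time cannot tell edges from noise. It would be interesting to know whether the proximal distance algorithm, or any polynomial-time method, can succeed in that range.

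\appendix
\section{Appendix}

\subsection*{Preliminary lemmas}

The constants $c,C>0$ do not depend on $p$ and may change from line to line. Note that $pdL\asymp pn$ and $pd\ln L=o(pn)$. For matrices in $\cB$,
\begin{equation}\label{eq:D}
c\|\bA-\bB\|^2\le D(\bA,\bB)\le C\|\bA-\bB\|^2,\qquad
|D(\bSigma,\bA)-D(\bSigma,\bB)|\le C\sqrt p\,\|\bA-\bB\| .
\end{equation}
If $\bM=\E(\bSigma\mid U)$ and $\bTheta$ is a positive definite function of $U$, direct expansion gives
\begin{equation}\label{eq:pyth}
\E D(\bSigma,\bTheta)=\E D(\bSigma,\bM)+\E D(\bM,\bTheta).
\end{equation}
The Frobenius projection $\Pi$ onto the convex set $\cB$ is nonexpansive. For $0<\epsilon\le1$, let $[\bA]_\epsilon$ round each entry of $\bA$ toward zero to a multiple of $\epsilon/\sqrt d$.

\begin{lemma}\label{lem:entropy}
Let $F$ be a random set of pairs.
\begin{itemize}
\item[(a)] $\Ent(F)\le L\,\E|F|+pd/2$.
\item[(b)] If $\E|F|=O(pd)$ and \eqref{eq:patternless} holds, then $\Ent(F)\ge L\,\E|F\cap G|-O(pd)$.
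\item[(c)] If $\E|F|=O(pd)$ and $\bTheta\in\cB$ is random, then
\[
\E\|[\bTheta_F]_\epsilon-\bTheta_F\|^2\le C\epsilon^2p,\qquad \Ent([\bTheta_F]_\epsilon\mid F)\le Cpd\ln(3/\epsilon).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $\sum_Fe^{-L|F|}=(1+d/p)^{\binom p2}\le e^{pd/2}$, so Gibbs' inequality gives (a). Given $F$, the set $G$ is determined by a subset of $F$ and by $G\setminus F$. Hence
\[
\Ent(G\mid F)\le\E|F|\ln2+L\,\E|G\setminus F|+pd/2,
\]
and (b) follows from $\Ent(F)\ge\Ent(G)-\Ent(G\mid F)$. The first bound in (c) is immediate. The rounded matrix is encoded by an integer vector $z$ of length $p+|F|$, and $\epsilon\|z\|_1\le\kappa\{pd(p+|F|)\}^{1/2}$ by Cauchy--Schwarz. Apply Gibbs' inequality with weights $e^{-\epsilon\|z\|_1}$, whose sum is at most $(3/\epsilon)^{p+|F|}$.
\end{proof}

The next lemma uses the transportation inequality of \cite{talagrand1996}. If a Gaussian law $\nu$ has covariance at most $\kappa\bI$, then any law $\mu$ can be coupled to it with mean squared distance at most $2\kappa\,\mathrm{KL}(\mu\,\|\,\nu)$. We apply it to entropies as in \cite{polyanskiy2016}, and to a single observation in the spirit of \cite{bu2020}.

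\begin{lemma}\label{lem:decouple}
Let $\bX$ be a block of $t$ observations and $Z$ any random variable. Given $\bSigma$, let $\bX'$ have the law of $\bX$ and be independent of $Z$. If $\|\nabla_x\psi(x,z)\|\le\kappa\|x\|$, then
\[
|\E\psi(\bX,Z)-\E\psi(\bX',Z)|\le C\{pt\,\Inf(\bX;Z\mid\bSigma)\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Given $(\bSigma,Z)$, couple $\bX$ and $\bX'$ by Talagrand's inequality. Then $\E\|\bX-\bX'\|^2\le2\kappa\,\Inf(\bX;Z\mid\bSigma)$. The two values of $\psi$ differ by at most $\kappa(\|\bX\|+\|\bX'\|)\|\bX-\bX'\|$. Now use Cauchy--Schwarz and $\E\|\bX\|^2\le\kappa pt$.
\end{proof}

Put $\bM_j=\E(\bSigma\mid\bX_{1:j})$ and $R_j=\E D(\bSigma,\bM_j)$. By \eqref{eq:D} and \eqref{eq:pyth}, the Bayes risks $R_j$ are nonincreasing and lie in $[0,Cp]$.

\begin{lemma}\label{lem:increment}
The numbers $a_j=\frac12R_j-(\Inf_{j+1}-\Inf_j)$ are nonnegative, and $\sum_{j<t}a_j\le Cp\sqrt t$.
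\end{lemma}

\begin{proof}
The number $a_0$ is the divergence of the marginal law of $\bX_1$ relative to $N(\mathbf 0,\bM_0)$. We claim that, for any prior on $\cB$,
\begin{equation}\label{eq:a0}
a_0\le C\{p\,\E\|\bM_1-\bM_0\|^2\}^{1/2}.
\end{equation}
After a linear change of variables, which replaces $\kappa$ by $\kappa^2$, we may assume $\bM_0=\bI$. Let $\bY_s$ be the Ornstein--Uhlenbeck process started at $\bX_1$. Given $\bSigma$, it is normal with covariance $\bI+e^{-2s}(\bSigma-\bI)$. Let $u_s$ be the logarithm of its marginal density relative to $N(\mathbf 0,\bI)$, and set $\phi(s)=\E\|\nabla u_s(\bY_s)\|^2$. The de Bruijn and Bakry--\'Emery identities \citep[Chapter 5]{bakry2014} state that
\[
a_0=\int_0^\infty\phi(s)\,ds,\qquad -\phi'(s)=2\phi(s)+2\,\E\|\nabla^2u_s(\bY_s)\|^2 .
\]
They apply because the densities are mixtures of uniformly well-conditioned normal densities, so all derivatives of $u_s$ have polynomial growth.

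Integrate by parts, first against $N(\mathbf 0,\bI)$ and then conditionally on $\bSigma$. This gives
\[
\phi(s)=\E\{\bY_s^T\nabla u_s(\bY_s)-\tr\nabla^2u_s(\bY_s)\}=e^{-2s}\,\E\tr\{(\bSigma-\bI)\nabla^2u_s(\bY_s)\}.
\]
Since $\bY_s$ and $\bSigma$ are independent given $\bX_1$, we may replace $\bSigma$ by $\bM_1$ in the last expression. Writing $\eta^2=\E\|\bM_1-\bI\|^2$, we obtain $\phi(s)\le\eta e^{-2s}\{-\phi'(s)/2\}^{1/2}$. Integration and Cauchy--Schwarz yield $a_0\le\eta\{\phi(0)/8\}^{1/2}$. Finally, $\nabla u_0(x)=\E(\bI-\bSigma^{-1}\mid\bX_1=x)\,x$, so $\phi(0)\le Cp$. This proves \eqref{eq:a0}.

Apply \eqref{eq:a0} to the posterior given $\bX_{1:j}$ and use Jensen's inequality. This gives $0\le a_j\le C\{p\,\E\|\bM_{j+1}-\bM_j\|^2\}^{1/2}$. The mean squared martingale increments sum to at most $\kappa^2p$, and Cauchy--Schwarz completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:code}}

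Take $\epsilon=1/L$, $U=(F,[\bTheta_F]_\epsilon,[\bSigma_F]_\epsilon)$ and $\bM=\E(\bSigma\mid U)$. Let $\bX'_{1:m}$ be a sample that is independent of $U$ given $\bSigma$. By Lemma~\ref{lem:entropy},
\[
\Inf_m\le\Ent(U)+\Inf(\bSigma;\bX'_{1:m}\mid U)\le L\,\E|F|+\frac m2\E D(\bSigma,\bM)+o(pn).
\]
The matrix $\bTheta'=\Pi[\bTheta_F]_\epsilon$ is a function of $U$, and $\E\|\bTheta'-\bTheta\|^2=o(p)$. By \eqref{eq:D} and \eqref{eq:pyth},
\[
\E D(\bSigma,\bM)\le\E D(\bSigma,\bTheta)-c\,\E\|\bM_F-\bTheta'_F\|^2+o(p).
\]
Both $\E\|\bM_F-\bSigma_F\|^2$ and $\E\|\bTheta'_F-\bTheta\|^2$ are $o(p)$, which gives the result. \qed

\subsection*{Proof of Proposition \ref{prop:converse}}

Fix $\delta>0$ with $1/\delta$ an integer. In this proof the constants $C$ do not depend on $\delta$. Put $s=\lceil\delta^2m\rceil$ and $u=\lceil d\sqrt L\,\rceil$, so that $u=o(s)$. By the pigeonhole principle, some $j\in\{m,m+s,\ldots,m+(\delta^{-1}-1)s\}$ satisfies $R_j-R_{j+s}\le C\delta p$. By \eqref{eq:D} and \eqref{eq:pyth},
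\begin{equation}\label{eq:stable}
\E\|\bM_{j+s}-\bM_j\|^2\le C\delta p .
\end{equation}

\emph{Step 1: the posterior mean is close to $\bSigma_F$ for a subgraph $F$.} Define the list
\[
A=\{e:\Pr(e\in G\mid\bX_{1:j})>L^{-1/4}\},
\]
so that $\E|A|\le CpdL^{1/4}$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
(\bM_j)_e^2\le\Pr(e\in G\mid\bX_{1:j})\,\E(\Sigma_e^2\mid\bX_{1:j}),
\end{equation}
and hence $\|\bM_j-(\bM_j)_A\|^2\le\kappa^2pL^{-1/4}$. Let $\widetilde\bS$ be the sample covariance of $\bX_{j+1},\ldots,\bX_{j+u}$. Given $\bSigma$ and $\bX_{1:j}$, its entries are unbiased with variance at most $C/u$. Therefore
\begin{equation}\label{eq:check}
\E\|(\widetilde\bS-\bSigma)_A\|^2\le CpL^{-1/4}.
\end{equation}
The same bound holds with $\bM_{j+s}$ in place of $\widetilde\bS$, because conditional means minimize squared error.

Now set $Z=\{e\in A:\widetilde S_e^2>L^{-1/8}/d\}$ and $F=Z\cap G$. From \eqref{eq:check},
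\[
\E|Z\setminus G|\le CpdL^{-1/8},\qquad \E\|\bSigma_A-\bSigma_F\|^2\le CpL^{-1/8}.
\]
For the second bound, use $\Sigma_e^2\le2L^{-1/8}/d+2(\widetilde S_e-\Sigma_e)^2$ on $(A\cap G)\setminus Z$. Together with \eqref{eq:stable}, these estimates give
\begin{equation}\label{eq:polar}
\E\|\bM_j-\bSigma_F\|^2\le C\delta p+o(p).
\end{equation}
By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:Z}
\Ent(Z)\ge L\,\E|F|-o(pn),\qquad \Ent(Z\mid\bSigma)\le\E|G|\ln2+\Ent(Z\setminus G)=o(pn).
\end{equation}

\emph{Step 2: the entropy of $Z$ splits off from the information.} Let $\bX'_1,\bX'_2,\ldots$ be a second sample, independent of the first given $\bSigma$. Put $\Inf'_t=\Inf(\bSigma;\bX'_{1:t}\mid Z)$. We claim that
\begin{equation}\label{eq:split}
\Inf_t=\Ent(Z)+\Inf'_t+o(pn)\qquad\text{for }t\in\{j+u,\,j+s\}.
\end{equation}
For these $t$ the set $Z$ is a function of $\bX_{1:t}$, so $\ent(\bX_{1:t})=\Ent(Z)+\ent(\bX_{1:t}\mid Z)$. Let $\psi(\cdot,Z)$ be the negative log density of $\bX'_{1:t}$ given $Z$. This density is a mixture of centered normal densities, so $\|\nabla_x\psi\|\le\kappa\|x\|$. Since $\Inf(\bX_{1:t};Z\mid\bSigma)=o(pn)$ by \eqref{eq:Z}, Lemma~\ref{lem:decouple} gives
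\[
\E\psi(\bX_{1:t},Z)=\ent(\bX'_{1:t}\mid Z)+o(pn).
\]
The difference $\E\psi(\bX_{1:t},Z)-\ent(\bX_{1:t}\mid Z)$ is the divergence of the law of $(\bX_{1:t},Z)$ relative to that of $(\bX'_{1:t},Z)$. By data processing it lies between $0$ and $\Inf(\bX_{1:t};Z\mid\bSigma)$. Thus $\ent(\bX_{1:t})=\Ent(Z)+\ent(\bX'_{1:t}\mid Z)+o(pn)$. Subtracting $\ent(\bX_{1:t}\mid\bSigma)=\ent(\bX'_{1:t}\mid\bSigma,Z)$ proves \eqref{eq:split}.

\emph{Step 3: concavity.} The sequence $\Inf'_t$ vanishes at $t=0$. It is concave because the $\bX'_i$ are exchangeable given $Z$ and independent given $(\bSigma,Z)$. Using \eqref{eq:split} and then Lemma~\ref{lem:increment},
\[
\Inf'_{j+u}\ge(j+u)\frac{\Inf'_{j+s}-\Inf'_{j+u}}{s-u}
=(j+u)\frac{\Inf_{j+s}-\Inf_{j+u}}{s-u}+o(pn)\ge\frac m2R_{j+s}-o(pn).
\]
Recall that $R_{j+s}\ge R_j-C\delta p$. Each increment of $\Inf_t$ is at most $Cp$, so $\Inf_{j+u}\le\Inf_m+C\delta pn+o(pn)$. With \eqref{eq:Z} and \eqref{eq:split}, we conclude that
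\[
L\,\E|F|+\frac m2R_j\le\Inf_m+C\delta pn+o(pn).
\]
This inequality and \eqref{eq:polar} hold for every fixed $\delta$. Let $\delta\to0$ sufficiently slowly and take $\bTheta=\bM_j$. \qed

\subsection*{Proof of Proposition \ref{prop:repair}}

We reveal edges until none of the remaining ones is predictable. The device is related to the density-restoring partitions of \cite{goos2017}.

Let $(\bTheta^0,F_0)$ be the summary from Proposition~\ref{prop:converse}. Put $\epsilon=1/\ln K$ and $U_0=(F_0,[\bSigma_{F_0}]_\epsilon)$. After observing $U_0$, repeat the following step for as long as possible. Take the first unqueried pair $e\notin F_0$ whose conditional probability $\pi$ of belonging to $G$, given everything observed so far, exceeds $Kd/p$. Observe whether $e\in G$. Let $U$ consist of $U_0$ and all the answers, and let $F\subset G$ consist of $F_0$ and the edges found.

A query finds an edge with probability $\pi$. Its answer has conditional entropy at most $\pi(1-\ln\pi)\le\pi(L+1-\ln K)$. The chain rule and Lemma~\ref{lem:entropy} therefore give
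\begin{align*}
\Ent(G)&\le\Ent(U_0)+\Ent(U\mid U_0)+\Ent(G\setminus F)\\
&\le L\,\E|F_0|+(L+1-\ln K)\,\E|F\setminus F_0|+L\,\E|G\setminus F|+Cpd\ln(3/\epsilon).
\end{align*}
Comparison with \eqref{eq:patternless} yields
\[
\E|F\setminus F_0|\le Cpd\,\frac{\ln(3\ln K)}{\ln K-1}=o(pd).
\]

Set $\bTheta=\E(\bSigma\mid U)$, which belongs to $\cB$ by convexity. When the queries stop, every $e\notin F$ has $\Pr(e\in G\mid U)\le Kd/p$. As in \eqref{eq:cs},
\[
\|\bTheta-\bTheta_F\|^2\le\frac{Kd}p\,\E(\|\bSigma\|^2\mid U)\le\kappa^2Kd .
\]
Finally, $\Pi[\bSigma_{F_0}]_\epsilon$ is a function of $U$ at mean squared distance $o(p)$ from $\bTheta^0$. By \eqref{eq:D} and \eqref{eq:pyth}, $\E D(\bSigma,\bTheta)\le\E D(\bSigma,\bTheta^0)+o(p)$. Hence $\cK_m(\bTheta,F)\le\cK_m(\bTheta^0,F_0)+o(pn)$. \qed

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:info}}

Put $m=\lfloor\gamma n\rfloor$ and $r=\lfloor\beta n\rfloor$. Then $m\lambda/2\sim L$ and $\lambda\asymp1/d$.

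\emph{Step 1: the estimator has a short description.} Comparing $Q(\hS,\hG)$ with $Q(\bI,\emptyset)$ gives
\begin{equation}\label{eq:apriori}
\frac\rho2\|\hS-\hS_{\hG}\|^2+\lambda|\hG|\le\tr\bS+Cp .
\end{equation}
In particular, $(\hS,\hG)$ is a sparse summary. The standard bound on the norm of a Gaussian matrix shows that the event $\Omega=\{\|\bS\|_\op\le9\kappa p/n\}$ has probability at least $1-e^{-p/2}$. Since $\bS$ has rank at most $n$, on $\Omega$ we have $\tr\bS\le Cp$ and $\|\bS\|\le Cp/\sqrt n$. On $\Omega$, \eqref{eq:apriori} then gives
\[
|\hG|\le Cpd,\qquad \|\hS-\hS_{\hG}\|\le\eta\sqrt n,\qquad\text{where }\eta^2=\frac{Cp}{\rho n}\to0 .
\]

Define a norm on symmetric matrices by
\[
N(\bA)=\inf\{\|\bA_1\|_\op+n^{-1/2}\|\bA_2\|:\bA=\bA_1+\bA_2\}.
\]
On $\Omega$, the gradient $\bTheta^{-1}-\bTheta^{-1}\bS\bTheta^{-1}$ of $f$ has nuclear norm at most $Cp$ and Frobenius norm at most $Cp/\sqrt n$ throughout $\cB$. Thus $f$ is $Cp$-Lipschitz on $\cB$ with respect to $N$. Also $\|\bA\|\le\sqrt p\,N(\bA)$.

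For each $F$, consider the matrices $\bTheta\in\cB$ with $\|\bTheta-\bTheta_F\|\le\eta\sqrt n$. Their restrictions $\bTheta_F$ lie in an $N$-ball of radius $\kappa+\eta$ in a space of dimension $p+|F|$. By the volume bound for coverings, these matrices can be divided into at most $(CL)^{p+|F|}$ cells of $N$-diameter at most $1/L+2\eta$. Fix a representative of each cell. On $\Omega$, let $V$ record $\hG$ and the cell of $\hS$, and let $\bT$ be its representative. Off $\Omega$, let $V$ be a special symbol and let $\bT=\bI$. Then $\bT\in\cB$ is a function of $V$, which is a function of $\bS$, and
\begin{equation}\label{eq:T}
\Ent(V)\le L\,\E|\hG|+o(pn),\qquad \E|f(\bT)-f(\hS)|=o(p),\qquad \E\|\bT-\hS\|^2=o(p).
\end{equation}

\emph{Step 2: the description is optimal for $m$ observations.} Because $\rho\ll p/d$, we can choose $K\to\infty$ with $\rho Kd=o(p)$. Take the summary $(\bTheta,F)$ of Proposition~\ref{prop:repair}, realized independently of the data given $\bSigma$. Its distance penalty is $o(p)$, and
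\[
\E f(\bTheta)=\E D(\bSigma,\bTheta)+\E\ln\det\bSigma+p .
\]
Let $\ell(\bA)$ be the negative log density of $N(\mathbf 0,\bA)$ at $\bX_n$. The observations $\bX_1,\ldots,\bX_n$ are exchangeable given $V$, so $2\,\E\ell(\bT)=\E f(\bT)+p\ln(2\pi)$. Multiply the inequality $\E Q(\hS,\hG)\le\E Q(\bTheta,F)+o(p)$ by $m/2$. Since $\Inf_m+m\,\ent(\bX_1\mid\bSigma)=\ent(\bX_{1:m})$, we obtain
\begin{equation}\label{eq:opt}
m\,\E\ell(\bT)+L\,\E|\hG|+\frac{m\rho}4\,\E\|\hS-\hS_{\hG}\|^2\le\ent(\bX_{1:m})+o(pn).
\end{equation}
Define $\delta_j=\E\ell(\bT)-\ent(\bX_n\mid V,\bX_{1:j})$ for $j<m$. These numbers are nonnegative by Gibbs' inequality, and they are nondecreasing in $j$. The chain rule and exchangeability give
\[
\ent(\bX_{1:m})=\Ent(V)-\Ent(V\mid\bX_{1:m})+m\,\E\ell(\bT)-\sum_{j<m}\delta_j .
\]
Substituting this into \eqref{eq:opt} and using \eqref{eq:T}, we find
\begin{equation}\label{eq:key}
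\Ent(V\mid\bX_{1:m})+\sum_{j<m}\delta_j=o(pn).
\end{equation}

\emph{Step 3: the estimator does not overfit.} Let $Z=(V,\bX_{1:m})$. The observations are independent given $\bSigma$, and the last $n-m$ of them play symmetric roles. Therefore
\[
(n-m)\,\Inf(\bX_n;Z\mid\bSigma)\le\Inf(\bX_{m+1},\ldots,\bX_n;Z\mid\bSigma)\le\Ent(V\mid\bX_{1:m}).
\]
Since $\gamma<1$, \eqref{eq:key} gives $\Inf(\bX_n;Z\mid\bSigma)=o(p)$. By Lemma~\ref{lem:decouple}, every $\cB$-valued function $\bA$ of $Z$ satisfies
\begin{equation}\label{eq:general}
\E\ell(\bA)=\tfrac12\E D(\bSigma,\bA)+\ent(\bX_1\mid\bSigma)+o(p).
\end{equation}
Use this with $\bA=\bT$ in \eqref{eq:opt}, and replace $\bT$ by $\hS$ through \eqref{eq:D} and \eqref{eq:T}. The result is
\begin{equation}\label{eq:upper}
\E Q^\circ(\hS,\hG)\le\frac2m\Inf_m+o(p).
\end{equation}
A minimizer of $Q^\circ$ is a sparse summary, because $\min Q^\circ\le D(\bSigma,\bI)\le Cp$. Proposition~\ref{prop:code} thus gives $2\,\Inf_m/m\le\E\min Q^\circ+o(p)$. This proves Theorem~\ref{thm:info}.

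\emph{Step 4: part (ii).} By \eqref{eq:upper}, $\cK_m(\hS,\hG)\le\Inf_m+o(pn)$. Proposition~\ref{prop:code} forces $\E\|\hS-\bSigma_{\hG}\|^2=o(p)$. Since $\bSigma_{\hG}=\bSigma_{\hG\cap G}$, the pair $(\hS,\hG\cap G)$ is also a sparse summary. Its cost is smaller by $L\,\E|\hG\setminus G|$, yet it is at least $\Inf_m-o(pn)$. Hence $\E|\hG\setminus G|=o(pd)$.

\emph{Step 5: parts (i) and (iii).} Put $j=\lfloor(r+m)/2\rfloor$ and $\bM=\E(\bSigma\mid V,\bX_{1:j})$. Monotonicity and \eqref{eq:key} give $\delta_j=o(p)$. By Gibbs' inequality, $\E\ell(\bT)-\E\ell(\bM)\le\delta_j$. By \eqref{eq:general} and \eqref{eq:pyth}, the left side equals $\frac12\E D(\bM,\bT)+o(p)$. Consequently
\begin{equation}\label{eq:master}
\E\|\hS-\bM\|^2=o(p).
\end{equation}
Under both losses, $\bM$ has the least risk among functions of $(V,\bX_{1:j})$. These include all estimators based on $\bX_{1:r}$, which proves (i).

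For (iii), the sample covariance of $\bX_{r+1},\ldots,\bX_j$ estimates $\bSigma_A$ with mean squared error $O(pd/n)=o(p)$. The conditional mean does at least as well, so $\E\|(\bM-\bSigma)_A\|^2=o(p)$. By \eqref{eq:master} and (ii), we may replace $\bM$ here by $\bSigma_{\hG}$. This is (iii). \qed

\subsection*{Proof of Theorem \ref{thm:window}}

For (i), let $\bP$ be the orthogonal projection onto the range of $\bS$, and put $\bTheta=\kappa^{-1}\bI+(\kappa-\kappa^{-1})\bP$. Then
\[
Q(\bTheta,\emptyset)\le-p\ln\kappa+2n\ln\kappa+\kappa^{-1}\tr\bS+\rho\kappa^2n/2 .
\]
On the other hand, $Q(\hS,\hG)\ge\ln\det\hS+\kappa^{-1}\tr\bS$. Hence $\ln\det(\kappa\hS)=o(p)$. All eigenvalues of $\kappa\hS$ lie in $[1,\kappa^2]$, so the claim follows.

Part (ii) and the examples use two tail bounds. Suppose a symmetric matrix $\bW$ has independent centered entries bounded by $w$, and the variances in each row sum to at most $\sigma^2$. By \citet[Corollary 3.12 and Remark 3.13]{bandeira2016},
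\begin{equation}\label{eq:bvh}
\Pr(\|\bW\|_\op>c_0\sigma+t)\le p\exp(-ct^2/w^2)
\end{equation}
with $c_0=4$. For symmetrically distributed entries, any $c_0>2$ is allowed, with $c$ depending on $c_0$. Next, let $\widetilde S_e$ be the sample covariance of two jointly normal variables with variances at most $2$, based on $t$ observations. Bernstein's inequality gives, for an absolute constant $c$,
\begin{equation}\label{eq:bern}
\Pr(|\widetilde S_e-\E\widetilde S_e|\ge x)\le2e^{-ctx^2},\qquad 0\le x\le1 .
\end{equation}

Take $\theta=1/12$ and a constant $k\ge3$. Independently over pairs, let $W_e$ equal $-\theta/\sqrt d$ with probability $d/p$, equal $\theta/(k\sqrt d)$ with probability $kd/p$, and vanish otherwise. The entries are centered and $\sigma^2\le2\theta^2$. By \eqref{eq:bvh}, $\|\bW\|_\op\le1/2$ except with probability smaller than any power of $1/p$. Put $\bSigma=\bI+\bW$ on this event and $\bSigma=\bI$ otherwise. This law is patternless. Let $\bB$ keep the diagonal and the negative entries of $\bSigma$. Then $p^{-1}\|\bSigma-\bB\|^2\to\theta^2/k$ in probability and in mean.

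Threshold the sample covariance of $\lfloor n/2\rfloor$ observations at $2\theta/(3\sqrt d)$. For a large absolute $\alpha$, \eqref{eq:bern} shows that each entry has error below $\theta/(3\sqrt d)$ except with probability $(d/p)^3$. When its error is that small, an off-diagonal entry is kept exactly if it is nonzero in $\bB$. By Cauchy--Schwarz, the exceptions contribute $O\{p^2d^{-1}(d/p)^{3/2}\}=o(p)$ to the risk. Noise in the other kept entries contributes $O(pd/n)=o(p)$. The risk of thresholding is therefore at most $\theta^2p/k+o(p)$.

Now let $\rho\gg p/d$. On $\Omega$, \eqref{eq:apriori} gives $\|\hS-\hS_{\hG}\|=o(\sqrt d)$ and $|\hG|\le Cpd$, with $C$ independent of $k$. Because $\hS$ is positive definite, $\mathbf 1^T\hS_{\hG}\mathbf 1\ge-o(p\sqrt d)$. In contrast, $\mathbf 1^T\bB\mathbf 1=-(\theta+o_P(1))p\sqrt d$. With probability tending to one, $\hS_{\hG}-\bB$ has at most $C_1pd$ nonzero entries, where $C_1$ is independent of $k$. Cauchy--Schwarz gives $\|\hS_{\hG}-\bB\|\ge(\theta-o_P(1))\sqrt{p/C_1}$, and so
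\[
\|\hS-\bSigma\|\ge\theta\sqrt p\,\{C_1^{-1/2}-k^{-1/2}-o_P(1)\}.
\]
Take $c_1=\theta^2/(5C_1)$ and $k>\max\{3,\,4C_1,\,\theta^2/\epsilon\}$. \qed

\subsection*{Proof of Propositions \ref{prop:entrywise} and \ref{prop:pairs}}

Consider a pair $e$ outside the blocks of $\bA$. The truncation of $\bW$ changes the joint law of $W_e$ and the two observed variables by less than any power of $1/p$, so we may ignore it. Let $\pi$ be the posterior probability that $W_e\ne0$ given those two variables. The best entrywise rule reduces the prior variance $\theta^2/p$ by at most
\[
\frac{\theta^2}d\,\E\pi^2=\frac{\theta^2}p\,\E(\pi\mid W_e\ne0).
\]
Given $W_e\neq 0$ and its sign, the log-likelihood ratio of either sign against zero has mean at most $(\alpha\theta^2/2+o(1))L$ and variance $O(L)$. The prior odds are $(1+o(1))e^{-L}$. If $\alpha\theta^2<2$, it follows that $\E(\pi\mid W_e\ne0)\to0$. Summing over pairs proves Proposition~\ref{prop:entrywise}.

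For Proposition~\ref{prop:pairs}, form the difference of the two variables in each block and divide it by $\sqrt{8\theta}$. These differences have variance $1+O(d^{-1/2})$. Two of them have covariance zero if no edge joins their blocks, and covariance $\pm1/(8\sqrt d)$ if exactly one does. In expectation, only $O(d^2)=o(pd)$ edges join blocks that are joined more than once.

Using $\lfloor n/2\rfloor$ observations, threshold the sample covariances of the differences at $1/(16\sqrt d)$. Let $A$ contain the pairs within blocks, and all four pairs between any two blocks that pass the threshold. By \eqref{eq:bern}, if $\alpha$ exceeds an absolute constant, then $\E|A|=O(pd)$ and $\E\|\bSigma-\bSigma_A\|^2=o(p)$. Parts (ii) and (iii) of Theorem~\ref{thm:main}, with $\beta=1/2$, finish the proof. \qed

\subsection*{Proof of Theorem \ref{thm:aon}}

We need a determinant bound for subgraphs that may depend on $\bW$ and on the data. Its proof passes through the quadratic vector equation of \cite{ajanki2017}. The same equation governs the large deviations of sparse Wigner spectra \citep{augeri2024}.

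\begin{lemma}\label{lem:det}
In the random sign model, let $F\subset G$ and the symmetric matrix $\bB$ be random, with $\|\bB\|_\op\le b$ and $\E\|\bB-\bW_F\|^2=o(p)$. Then
\[
-\E\ln\det(\bI+\bB)\le\frac{2\,\E|F|}d\,J(\theta^2)+o(p),
\]
with equality up to $o(p)$ when $F=G$ and $\bB=\bW$.
\end{lemma}

\begin{proof}
We work on an event of probability tending to one, on which $\bW$ is not truncated and all degrees are $(1+o(1))d$. Fix $z=\mathrm iy$ with $y\ge3$, and write $\bGamma^H=(z\bI-\bW_H)^{-1}$ for $H\subset G$. We first show that
\begin{equation}\label{eq:spread}
\max_{H\subset G}\sum_{e\in G\setminus H}|\Gamma^H_e|=o_P(p\sqrt d).
\end{equation}
Fix $\eta>0$. For a given signed graph $H$, at most $pd/\eta^2$ pairs have $|\Gamma^H_e|>\eta/\sqrt d$, because $\|\bGamma^H\|^2\le p$. Consider the event that $G$ contains some signed graph $H$ together with $\eta pd$ further pairs of this kind. By a union bound, its probability is at most
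\[
\sum_H\Big(\frac d{2p}\Big)^{|H|}\,2^{pd/\eta^2}\Big(\frac dp\Big)^{\eta pd}\le e^{pd/2}\,2^{pd/\eta^2}e^{-\eta pdL}\to0 .
\]
Outside this event, Cauchy--Schwarz bounds every sum in \eqref{eq:spread} by $(\eta+\sqrt\eta)p\sqrt d$. This proves \eqref{eq:spread}.

For $e=\{i,j\}$, define $\zeta_e^H=\Gamma^H_{ij}-W_e\Gamma^H_{ii}\Gamma^H_{jj}$. If $e\in G\setminus H$ and $H'=H\cup\{e\}$, the resolvent identity gives
\[
\Gamma^{H'}_{ij}=\Gamma^H_{ij}+W_e(\Gamma^H_{ii}\Gamma^{H'}_{jj}+\Gamma^H_{ij}\Gamma^{H'}_{ij}),\qquad |\Gamma^{H'}_{ii}-\Gamma^H_{ii}|\le C/\sqrt d .
\]
Thus $|\zeta_e^{H'}|\le2|\Gamma_e^H|+C/d$. Now form $H$ by deleting each edge of $F$ independently with probability $\epsilon$, and let $\E_H$ average over these deletions alone. Conditioning on the edges other than $e$ and summing over $e$, we obtain
\[
\E_H\sum_{e\in H}|\zeta^H_e|\le\frac2\epsilon\,\E_H\sum_{e\in F\setminus H}|\Gamma^H_e|+Cp=o_P(p\sqrt d).
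\]
Cauchy--Schwarz and the degree bound also give
\[
\E_H\sum_{e\in F}|\zeta_e^F-\zeta_e^H|\le C\sqrt{pd}\;\E_H\|\bGamma^F-\bGamma^H\|\le C\sqrt\epsilon\,p\sqrt d .
\]
Therefore $(1-\epsilon)\sum_{e\in F}|\zeta^F_e|\le(C\sqrt\epsilon+o_P(1))p\sqrt d$. Since $\epsilon$ is arbitrary, this sum is $o_P(p\sqrt d)$.

Put $g_i=\Gamma^F_{ii}$, $s_{ij}=(\bW_F)_{ij}^2$ and $v_i=\sum_js_{ij}$. Then $\bar v=\max_iv_i\le\theta^2+o(1)<1/4$. The diagonal of $(z\bI-\bW_F)\bGamma^F=\bI$ reads
\[
zg_i=1+g_i\sum_js_{ij}g_j+\xi_i,\qquad\sum_i|\xi_i|=o_P(p).
\]
The equation without the errors $\xi_i$ is solved by $\tilde g_i=\sum_{k\ge0}t_{k,i}z^{-2k-1}$, where
\[
t_{0,i}=1,\qquad t_{k+1,i}=\sum_{l=0}^kt_{l,i}\sum_js_{ij}t_{k-l,j}.
\]
By induction, $t_{k,i}\le\mathrm{Cat}_k\,\bar v^{\,k-1}v_i\le1$ for $k\ge1$. Both $|g_i|$ and $|\tilde g_i|$ are at most $1/2$. Subtracting the two equations therefore gives $(y-\bar v)\sum_i|g_i-\tilde g_i|\le\sum_i|\xi_i|$. Moreover, $|\tr(z\bI-\bB)^{-1}-\tr\bGamma^F|\le\sqrt p\,\|\bB-\bW_F\|$. Hence, for each fixed $y\ge3$,
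\[
\sum_{l\ge0}z^{-l-1}\tr\bB^l-\sum_{k\ge0}z^{-2k-1}\sum_it_{k,i}=o_P(p).
\]
The coefficients of both series are bounded by $p$. Taking $y$ large identifies them one after another. Odd powers of $\bB$ have trace $o_P(p)$, and
\[
\tr\bB^{2k}=\sum_it_{k,i}+o_P(p)\le\mathrm{Cat}_k\,\theta^{2k}\,\frac{2|F|}d+o_P(p),\qquad k\ge1.
\]
If $F=G$, then $v_i\to\theta^2$ uniformly and equality holds up to $o_P(p)$. Now sum the series $-\ln\det(\bI+\bB)=\sum_{l\ge1}(-1)^l\tr\bB^l/l$, whose terms are bounded by $pb^l$. Bounded convergence allows us to take expectations.
\end{proof}

To prove the theorem, let $F=\hG\cap G$, $q=2\,\E|F|/(pd)\in[0,1]$ and $\tau=\gamma\alpha J(\theta^2)$. Lemma~\ref{lem:det} gives $\E D(\bSigma,\bI)=-\E\ln\det\bSigma=pJ(\theta^2)+o(p)$. Apply Proposition~\ref{prop:code} to the summaries $(\bI,\emptyset)$ and $(\bSigma,G)$. This yields
\[
\frac{2\,\Inf_m}{pdL}\le\min\{\tau,1\}+o(1).
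\]
The conditional mean $\bM$ in \eqref{eq:master} satisfies $\|\bM-\bI\|_\op\le b$ and $\E\|\bM-\bSigma_F\|^2=o(p)$. By Lemma~\ref{lem:det},
\[
\E D(\bSigma,\hS)=\E\ln\det\bM-\E\ln\det\bSigma+o(p)\ge(1-q)\,pJ(\theta^2)-o(p).
\]
Theorem~\ref{thm:info} now gives
\[
q+\tau(1-q)\le\min\{\tau,1\}+o(1).
\]
If $\tau>1$, then $q\to1$, and Theorem~\ref{thm:main}(ii) gives the second claim of the theorem. If $\tau<1$, then $q\to0$, and $\hS$ has risk $(\theta^2+o(1))p$. For the first claim, apply this conclusion with $2n$ observations, $\beta=1/2$, and $\gamma\in(1/2,1)$ chosen so that $2\gamma\alpha J(\theta^2)<1$. By Theorem~\ref{thm:main}(i), no estimator based on $n$ observations does better. \qed

\end{document}
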